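# Limits of measurement-driven quantum SAT solving: Unconditional lower bounds for increasing angle schedules and random instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The measurement-driven quantum SAT solver encodes truth values in two states separated by a tunable angle, and restarts whenever a clause measurement fails. It performs best numerically when the angle grows during the computation, and it has been proposed as a route to super-quadratic speed-ups. We prove unconditional limits on this approach. First, for every $\epsilon>0$ and all large $k$, we construct uniquely satisfiable $k$-SAT formulas on which every nondecreasing angle schedule needs $2^{(1-\epsilon)n}$ measurements in expectation, and $2^{(1-O_\epsilon(\log k/k))n/2}$ with amplitude amplification. The schedule may have any length and may depend on the formula. Second, we construct 3-SAT formulas on which both runtimes are $2^{\Omega(n)}$. These two results assume an initial angle of at least $1/n$, and they use clause lists with repetitions, checked in the listed order. For continuous monitoring with restarts, we prove a Grover-type bound at large $k$ without these conditions. Third, we consider random $k$-SAT just below the satisfiability threshold. For large $k$, state preparation at any fixed angle above $O(\log k/\sqrt k)$ takes $2^{(1-O(\log^2k/k))n}$ measurements.

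## I. Introduction

Grover search solves the Boolean satisfiability problem (SAT) on $n$ variables in about $2^{n/2}$ steps without looking inside the formula. A quantum algorithm that does substantially better has to make use of the clauses. The *measurement-driven solver* of Benjamin, Zhao and Fitzsimons [1] is a simple candidate. It measures the clauses one at a time in a basis rotated by an angle $\theta$, and starts again at the first violation.

Schreiber, Kramer, Nietner and Eisert [2] bounded the runtime of the *fixed-angle* solver in terms of a spectral gap and asked whether it can yield a super-quadratic advantage. They also raised two further questions. One concerns the *evolving-angle* solver, which increases $\theta$ to $\pi/2$ and produced the empirical scaling $1.19^n$ of Ref. [1]. They conjecture that it has the same exponential scaling as the best fixed angle. The other concerns average-case behavior.

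Estimates of the gap alone settle neither question, since a slow mode need not affect the output. The exponential time hypothesis, from which Ref. [2] derives its limitations, is also no longer a safe guide (see Section II B). In this work, we bound the dynamics directly.

On the worst-case side, we show in Section III that, as the clause width $k$ grows, no nondecreasing schedule improves on the exponent of exhaustive search. With amplitude amplification, none improves on the exponent of Grover search. The relative savings in the amplified exponent are $O(\log k/k)$, which is optimal up to the logarithm. In Section IV A, we obtain an exponential lower bound for 3-SAT. For the clause-by-clause solver, these results need an initial angle of at least $1/n$ and a prescribed clause list with repetitions. Theorem 6 dispenses with these conditions for measurements of whole parity constraints and for continuous monitoring.

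On the average-case side, we show in Section IV B that fixed-angle state preparation on random $k$-SAT, for large $k$, takes nearly as long as guessing a solution at random. Near the satisfiability threshold, this holds at every angle above $O(\log k/\sqrt k)$, for any order of the clause checks.

## II. Background

### A. Lower bounds for classical SAT solvers

Unconditional bounds of the form $2^{(1-o_k(1))n}$ are known for backtracking [3] and for the PPSZ algorithm [4]. Sparse linear systems over $\mathbb F_2$ are a standard source of hard instances, even though Gaussian elimination solves them. The reason is expansion: a sum of moderately many equations involves many variables [5, 6]. Our instances use the same principle.

### B. On conditional lower bounds for SAT

Recent preprints report subexponential classical algorithms for 3-SAT; see the discussion in Ref. [7]. If they are correct, the exponential time hypothesis is false and places no limit on the solver. In that case, Theorem 9 shows that the evolving-angle solver is superpolynomially slower than classical algorithms in the worst case. None of our proofs depends on these preprints.

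### C. Related works

Ref. [8] extends the solver to measurements of arbitrary strength, under the name Zeno dragging. Ref. [9] accelerates dragging by gap amplification, and also considers one projector per constraint instead of one per clause. The runtime guarantees of Refs. [2, 9] are upper bounds. We know of no earlier unconditional lower bound that holds for all nondecreasing schedules. Related obstructions for adiabatic algorithms include constructed cost functions [10] and first-order transitions in random linear systems [11].

We borrow several ideas. The correspondence between stoquastic frustration-free Hamiltonians and Markov chains is standard [12]. Our accounting for changes of angle resembles Jarzynski's treatment of changes of temperature [13]. The test vector in Section IV B is a truncated likelihood ratio, as in pseudo-calibration [14], with clause weights balanced in the spirit of Ref. [15]. Lemma 10 is a case of Vybíral's Schur product inequality [16].

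## III. Evolving-angle solver on parity formulas

### A. Encoding and runtime

Let $\theta\in(0,\pi/2]$ and $t=\tan(\theta/2)$. A bit $b$ is encoded as $\cos(\theta/2)|+\rangle+(-1)^b\sin(\theta/2)|-\rangle$, so the two values have overlap $\cos\theta$. We identify subsets of $[n]$ with vectors in $\mathbb F_2^n$, and write $|S\rangle$ for the state with $|-\rangle$ on $S$ and $|+\rangle$ elsewhere. An assignment $x$ is then encoded as

$$
\Theta_x=\cos^n(\theta/2)\sum_{S}t^{|S|}(-1)^{S\cdot x}|S\rangle . \tag{1}
$$

We regard states as functions of $S$. Inequalities between states are meant entrywise.

The projector $P_j(\theta)$ of clause $j$ projects each of its qubits onto the state orthogonal to the value that satisfies the corresponding literal. The Hamiltonian is $H(\theta)=\sum_{j=1}^mP_j(\theta)$. The common kernel of any set of clause projectors is spanned by the $\Theta_x$ for which $x$ satisfies those clauses [1].

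The solver starts from $\psi_0=|+\rangle^{\otimes n}$. A *cycle* checks all clauses in the listed order at one angle. A passed check applies $\mathbb I-P_j$, and a failed check causes a restart. A *schedule* is a finite nondecreasing sequence of angles, one per cycle, ending at $\pi/2$.

Let $\psi_i$ be the unnormalized state after $i$ passed measurements. If a complete attempt has $T$ measurements, it succeeds with probability $p=\|\psi_T\|^2$. We study

$$
\mathcal T_1=\frac1p\sum_{i=0}^{T-1}\|\psi_i\|^2,\qquad \mathcal T_2=\frac{T}{\sqrt p}. \tag{2}
$$

Here $\mathcal T_1$ is the expected total number of measurements, with failed attempts aborted immediately. The quantity $\mathcal T_2$ is the cost of the amplitude-amplified version, as in Ref. [2]. Note that $\mathcal T_1\ge\max\{T,1/p\}$.

A *parity constraint* $a\cdot x=0$ is expressed by $2^{|a|-1}$ clauses of width $|a|$. For a list $A$ of such vectors $a$, let $\phi_A$ be the resulting formula. If $A$ spans $\mathbb F_2^n$, its only solution is $0$. Negating variables conjugates every check by Pauli $X$ operators, which fix $\psi_0$. The solution can therefore be moved to any string without changing the runtime.

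### B. Structure of the lower-bound analysis

The argument has three components.

1. **Positivity.** Parity checks have nonnegative entries in the basis $|S\rangle$, so they preserve entrywise bounds for any length of time.
2. **A barrier.** We choose $A$ so that amplitude can leave a small set around $S=0$ only through vectors of weight at least almost $n/2$.
3. **Two envelopes.** We bound the initial state evolved forward and the solution evolved backward. At small angles, little amplitude reaches the barrier. At large angles, the amplitude that reaches it contributes little to the solution.

### C. Parity checks in the Hadamard basis

Write $g(S)=t^{|S|}$, which is proportional to $\Theta_0$.

**Lemma 1 (Parity checks).** *Consider parity constraints with span $V$. The projector $\Pi_V$ onto the common kernel of their clauses satisfies*

$$
(\Pi_Vf)(S)=g(S)\,\frac{\sum_{S'\in S+V}g(S')f(S')}{\sum_{S'\in S+V}g(S')^2}. \tag{3}
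$$

*This also holds for qubit-dependent angles, with $g(S)=\prod_{v\in S}t_v$. Moreover, the off-diagonal entries $H(S,S')$ of the Hamiltonian of $\phi_A$ are nonpositive, and vanish unless $S+S'\in A$.*

*Proof.* The characters $S\mapsto(-1)^{S\cdot x}$ with $x\in V^\perp$ span the functions that are constant on cosets of $V$. By Eq. (1), the restrictions of $g$ to these cosets form an orthogonal basis of the kernel. This gives Eq. (3).

The clauses of a constraint $a$ exclude the odd patterns $y$ on its support. For $U,U'\subseteq a$, the $(U,U')$ entry of the corresponding projector is $(-1)^{y\cdot(U+U')}$ times a positive number independent of $y$. Summed over odd $y$, this is positive if $U=U'$, negative if $U+U'=a$, and zero otherwise. ∎

Write $\Pi_a$ for the projector of a single constraint. An *elementary step* at angle $\theta$ is a convex combination of $\mathbb I$, the operators $\Pi_a(\theta)$ with $a\in A$, and $\mathbb I-H(\theta)/m$. This includes passing a weak measurement of a constraint. By Lemma 1, an elementary step is a symmetric contraction with nonnegative entries. It fixes $g$, and it connects $S$ only to itself and to the vectors $S+a$.

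A single clause check is not an elementary step. We bridge this difference by listing the clauses of a small block many times in a row.

**Lemma 2 (Repeated blocks).** *For each constant $\nu$ there is a polynomial $R(n)$ with the following property. Take a satisfiable list of distinct clauses on at most $\nu$ variables. For $\theta\ge1/n$, passing this list $R(n)$ times implements the projector onto its kernel up to an error $2^{-3n}$ in operator norm.*

*Proof.* We use the gap estimate of Ref. [1]. Put $c=\cos\theta$. On $\nu$ qubits, the Gram matrix of the $\Theta_x$ has spectrum in $[(1-c)^\nu,(1+c)^\nu]$. Let $\psi=\sum_x\alpha_x\Theta_x$, and let $\alpha^{(j)}$ be the restriction of $\alpha$ to the assignments violating clause $j$.

Since $\sin^2\theta\ge1-c$, we have $\|P_j\psi\|^2\ge(1-c)^\nu\|\alpha^{(j)}\|^2$. The squared distance of $\psi$ from the kernel is at most $(1+c)^\nu\sum_j\|\alpha^{(j)}\|^2$. Hence the gap satisfies $\Delta\ge t^{2\nu}\ge(2n)^{-2\nu}$.

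For a frustration-free sum of $m'$ projectors with gap $\Delta$, the detectability lemma [17] bounds the error after $R$ passes by $(1+\Delta/m'^2)^{-R/2}$. Here $m'\le3^\nu$, so polynomially many passes suffice. ∎

### D. Hard instances

Our lists consist of two parts, $A_0$ and $A_1$. The *level* $\ell(S)$ is the least number of entries of $A_1$ whose sum lies in $S+\operatorname{span}A_0$. Adding an entry of $A_1$ changes the level by at most one. Adding an entry of $A_0$ leaves it unchanged.

**Lemma 3 (Barrier).** *For each $\eta\in(0,1/4]$ there is a constant $C$ such that, for all large $k$ and all $n\ge n_0(k)$, there are an integer $r\ge1$ and a list $A=A_0\cup A_1$ of at most $4n$ nonzero vectors of weight at most $k$ with these properties:*

1. *$A$ spans $\mathbb F_2^n$, and the supports of $A_0$ partition $[n]$.*
2. *If $\ell(S)=r$, then $|S|\ge(1/2-\eta)n$.*
3. *The number $B$ of vectors with $\ell(S)\le r$ is at most $2^{Cn\log k/k}$.*

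*Proof.* Let $A_0$ be a partition into $\lceil n/k\rceil$ sets of size at most $k$. Let $k'\in\{k-2,k-1\}$ be even. Draw $y_1,\dots,y_{3n}$ independently, each as a sum of $k'$ independent uniform unit vectors. The entries of $A_1$ are $a_j=y_j+e_{v_j}$, where $v_j$ is chosen before $y_j$ is revealed.

If $a_1,\dots,a_{j-1}$ already span, choose $v_j$ arbitrarily. Otherwise, pick $x\ne0$ orthogonal to them and choose $v_j$ in its support. Then

$$
\Pr[a_j\cdot x=1]=\tfrac12\bigl(1+(1-2|x|/n)^{k'}\bigr)\ge\tfrac12 .
$$

Each new entry therefore increases the rank with probability at least $1/2$ until the rank is full. Property 1 holds with probability $1-o(1)$.

Choose $b=b(\eta)$ with $e^{-2b}\le\eta^2/4$, and set $r=\lceil bn/k'\rceil$. Fix $z\in\operatorname{span}A_0$ and $r$ distinct indices, and let $Y$ be the sum of the corresponding $y_j$. Fourier inversion gives, for every $y$,

$$
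\Pr[Y=y]\le2^{-n}\sum_x\bigl|1-2|x|/n\bigr|^{rk'}\le2^{1-n}(1+e^{-2b})^n .
$$

By Hoeffding's inequality, at most $2^ne^{-\eta^2n/2}$ vectors have weight at most $(1-\eta)n/2$. Thus $z+Y$ has such a weight with probability at most $2e^{-\eta^2n/4}$.

The number of ways to choose $z$ and at most $r$ indices is bounded by

$$
2^{\lceil n/k\rceil}(3en/r)^r=2^{O_\eta(n\log k/k)} .
$$

This proves property 3. For large $k$, this number is at most $e^{\eta^2n/8}$, and $r\le\eta n/2$. By a union bound, with probability $1-o(1)$ all the vectors $z+Y$ have weight above $(1-\eta)n/2$. The terms $e_{v_j}$ change the weight by at most $r$, which proves property 2. ∎

### E. Bounding the success amplitude

Fix such a list. Let $M_1,\dots,M_T$ be elementary steps with parameters $t_1\le\dots\le t_T$, and put $g_i(S)=t_i^{|S|}$. The computational basis state of the solution is the constant function $u_T=2^{-n/2}$. Set

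$$
\psi_i=M_i\psi_{i-1},\qquad u_{i-1}=M_iu_i,\qquad \mathcal A=\langle u_T,\psi_T\rangle .
$$

Then $\mathcal A^2$ is the probability that all steps pass and a final measurement returns the solution.

We remove amplitude when it first reaches level $r$. Let $\chi_0=\psi_0$, and write $M_i\chi_{i-1}=\chi_i+\zeta_i$, with $\chi_i$ supported on $\{\ell<r\}$ and $\zeta_i$ on $\{\ell=r\}$.

**Lemma 4 (First passage).** *We have $0\le\chi_i,\zeta_i\le\psi_i\le g_i$ for $i\geq1$. For every $0\le j\le T$,*

$$
\mathcal A=\langle u_j,\chi_j\rangle+\sum_{i=1}^{j}\langle u_i,\zeta_i\rangle . \tag{4}
$$

*Proof.* Initially $\psi_0\le g_1$. The inequalities follow by induction, since $M_i$ is nonnegative, $M_ig_i=g_i$ and $g_i\le g_{i+1}$. By symmetry of $M_i$, we have $\mathcal A=\langle u_0,\chi_0\rangle$ and $\langle u_{i-1},\chi_{i-1}\rangle=\langle u_i,\chi_i+\zeta_i\rangle$. Summing gives Eq. (4). ∎

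A *parity cycle* applies $\Pi_a$ for all $a\in A_1$ and then for all $a\in A_0$, at one angle.

**Lemma 5 (Backward envelopes).** *For every $i\ge1$,*

$$
u_i(S)\le\min\bigl\{1,\;2^{-n/2}t_i^{|S|-n}\bigr\}. \tag{5}
$$

*If the steps form parity cycles, then at every step belonging to $A_1$,*

$$
u_i(S)\le2^{-n/2}t_i^{|S|-n/2}. \tag{6}
$$

*Proof.* The first bound in Eq. (5) follows from $\|u_i\|\le1$. The second holds at $i=T$. It propagates backward because $t_i^{|S|-n}$ is fixed by $M_i$ and does not decrease when $t_i$ decreases.

For Eq. (6), put $h_t(S)=t^{|S|-n/2}$ and $s_a=|S\cap a|-|a|/2$. Since $A_0$ is a partition, $h_t=\prod_{a\in A_0}t^{s_a}$. Adding $a$ to $S$ reverses the sign of $s_a$. Let $t\le t'\le1$, and take the projectors at parameter $t$. Eq. (3) gives

$$
\Bigl(\prod_{a\in A_0}\Pi_a\Bigr)h_{t'}=h_t\prod_{a\in A_0}\frac{(tt')^{s_a}+(tt')^{-s_a}}{t^{2s_a}+t^{-2s_a}}\le h_t ,
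$$

because $t^2\le tt'\le1$. In the backward direction, each cycle begins with these projectors, and its remaining steps fix $h_t$. Induction from $u_T=2^{-n/2}h_1$ proves the claim. ∎

### F. Overall time complexity

The first envelope already restricts the solver to Grover's trade-off between time and success probability.

**Theorem 6 (Arbitrary order and strength).** *For every $\epsilon\in(0,1)$, all large $k$ and all $n\ge n_0(k)$, there is a uniquely satisfiable $k$-SAT formula $\phi_A$ with $m=O_k(n)$ clauses on which any $T$ elementary steps with nondecreasing angles satisfy*

$$
\mathcal A^2\le(T+1)^2\,2^{-(1-\epsilon)n}.
$$

*The same bound holds with $T=m\sigma$ for continuous monitoring in which no violation is detected, that is, for $\dot\psi=-H(\theta(s))\psi$ on $0\le s\le\sigma$ with $\theta(s)$ nondecreasing.*

*Proof.* Use Lemma 3 with $\eta=\epsilon/8$. At level $r$, Lemma 4 and Eq. (5) give

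$$
u_i(S)\zeta_i(S)\le\min\bigl\{t_i^{(1/2-\eta)n},\;2^{-n/2}t_i^{-2\eta n}\bigr\}\le2^{-n/2+2\eta n}.
$$

Here we use the first term if $t_i\le1/2$ and the second otherwise. Also $\langle u_T,\chi_T\rangle\le B2^{-n/2}$. Eq. (4) yields $\mathcal A\le(T+1)B2^{-n/2+2\eta n}$, which suffices for large $k$.

By the Dyson series, the continuous evolution is the expected time-ordered product of the steps $\mathbb I-H(\theta(s))/m$ at the points of a Poisson process of rate $m$. Our bound on $\mathcal A$ is affine in the number of steps, whose mean is $m\sigma$. ∎

The second envelope gives sharper bounds for the cyclic solver. Let $\tilde\phi_A$ list the constraints of $A_1$ and then those of $A_0$, with the clause block of each constraint repeated as in Lemma 2. This formula has polynomial size.

**Theorem 7 (Overall time complexity).** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that, for all large $k$ and all $n\ge n_0(k)$, there is a uniquely satisfiable $k$-SAT formula $\tilde\phi_A$ on which every schedule with initial angle at least $1/n$ has*

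$$
\mathcal T_1\ge2^{(1-\epsilon)n},\qquad \mathcal T_2\ge2^{(1-C_\epsilon\log k/k)\,n/2}.
$$

*For parity cycles on $\phi_A$, the same bounds hold with no condition on the initial angle.*

*Proof.* Take $\eta=\epsilon/8$ and $\gamma=1/(2-4\eta)<1$. We first treat parity cycles. Define the flux through the barrier as $w_i=\langle g_i,\zeta_i\rangle$. Lemmas 3 and 4 give

$$
w_i\le B\,t_i^{(1-2\eta)n}. \tag{7}
$$

Since $M_i$ is symmetric and fixes $g_i$, we also have $w_i=\langle g_i,\chi_{i-1}\rangle-\langle g_i,\chi_i\rangle$. With $g_0=\psi_0$, summation gives

$$
\langle g_j,\chi_j\rangle+\sum_{i\le j}w_i=1+\sum_{i\le j}\langle g_i-g_{i-1},\chi_{i-1}\rangle\in[1,B]. \tag{8}
$$

For the inclusion, note that $0\le\chi_{i-1}\le1$. The increments of $g_i(S)$ are nonnegative, sum to at most one, and vanish at $S=0$.

Let $j$ be the first index with $w_1+\dots+w_j>1/2$, or $j=T$ if there is none. For $i<j$, Eq. (8) gives $\langle g_i,\chi_i\rangle\ge1/2$. By the Cauchy–Schwarz inequality,

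$$
\|\psi_i\|\ge\|\chi_i\|\ge\frac1{2\sqrt B}\qquad(i<j). \tag{9}
$$

Next we bound the success amplitude. Steps from $A_0$ preserve the level, so they have $\zeta_i=0$. Eqs. (4) and (6) therefore give

$$
2^{n/2}\mathcal A\le B+\sum_it_i^{-n/2}w_i .
$$

By Eq. (7), Hölder's inequality and Eq. (8),

$$
\sum_{i\le j}t_i^{-n/2}w_i\le B\sum_{i\le j}(w_i/B)^{1-\gamma}\le Bj^\gamma .
$$

If $j<T$, then $1/2<jBt_j^{(1-2\eta)n}$ by Eq. (7). Every later step thus has $t_i^{-n/2}\le(2jB)^\gamma$. By Eq. (8), these steps contribute at most $2B^2j^\gamma$ in total. Altogether,

$$
\mathcal A\le4B^2j^\gamma2^{-n/2}. \tag{10}
$$

Now consider the clause-by-clause solver on $\tilde\phi_A$. If an attempt has more than $2^n$ measurements, both claims are immediate. Otherwise, by Lemma 2, its states at block boundaries are within $2^{-2n}$ of those of the parity cycles. For either solver, Eqs. (9) and (10) show that an attempt has expected length at least $j/(9B)$, and that $\sqrt p\le5B^2j^\gamma2^{-n/2}$.

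It follows that $\mathcal T_2\ge j/\sqrt p\ge2^{n/2}/(5B^2)$. Moreover,

$$
j\ge\Bigl(\frac{\sqrt p\,2^{n/2}}{5B^2}\Bigr)^{2-4\eta}\ge\frac{p\,2^{(1-2\eta)n}}{25B^4},
$$

so $\mathcal T_1\ge2^{(1-2\eta)n}/(225B^5)$. The bound on $B$ completes the proof. ∎

A short argument shows that the savings $O(\log k/k)$ cannot be replaced by $o(1/k)$.

**Proposition 8 (Attainable savings).** *Every uniquely satisfiable $k$-SAT formula of polynomial size has a schedule with initial angle $\arccos(1/(2k))$, $T=\operatorname{poly}(n)$ and $p\ge2^{-n-2}(1+1/(4k))^n$.*

*Proof.* Put $c=1/(2k)$. If $x$ violates clause $j$, then $P_j\Theta_x=\sum_U(-c)^{|U|}\Theta_{x+U}$, where $U$ ranges over the subsets of the clause's variables. Consider $H$ modulo its kernel, in the basis of the $\Theta_x$. If $x$ violates $d\ge1$ clauses, its column has diagonal entry $d$ and off-diagonal absolute sum at most $d((1+c)^k-1)$. Gershgorin's theorem gives $\Delta\ge2-\sqrt e$.

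Polynomially many cycles therefore bring the state within $2^{-2n}$ of $\cos^n(\theta/2)\Theta_s$, where $s$ is the solution. For this vector, a final cycle at $\pi/2$ passes with probability $[(1+c)(1+\sin\theta)/4]^n\ge2^{-n}(1+c/2)^n$. The approximation costs at most a factor of four. ∎

## IV. Analysis of two restricted input classes

### A. 3-SAT

Splitting wide constraints introduces auxiliary variables, for which the envelopes above are too weak. We compensate by copying each original variable many times. The copies behave like a single qubit at a larger angle, so the auxiliary qubits are almost unrotated whenever the barrier is needed.

**Theorem 9 (Exponential lower bound for 3-SAT).** *There is a constant $\delta>0$ such that, for infinitely many $n$, some uniquely satisfiable 3-SAT formula, given as a polynomial-size clause list with repetitions, has $\mathcal T_1,\mathcal T_2\ge2^{\delta n}$ for every schedule with initial angle at least $1/n$.*

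*Proof.* Take $A$ from Lemma 3 on $N$ variables, with $\eta=1/4$ and a constant $k$ so large that $B\le2^{N/20}$. Let $L$ be a constant, sufficiently large in terms of $k$.

*Construction.* For $a\in A$ with support $v_1,\dots,v_{|a|}$, introduce the chain of constraints

$$
z_{a,i-1}+x_{v_i}+z_{a,i}=0\qquad(1\le i\le|a|),
$$

where $z_{a,0}$ and $z_{a,|a|}$ stand for zero. Give each $x_v$ a further $L-1$ copies, and let $E_v$ be the block of constraints equating them to $x_v$. Let $F_a$ consist of the chain of $a$ and the blocks $E_v$ with $v\in a$.

List all $E_v$ and then all $F_a$, repeating each block as in Lemma 2. The formula has width at most three, a unique solution, and $n\le(L+4k)N$ variables. Replacing the repeated blocks by their projectors changes the amplitude by at most $T2^{-3n}$.

*Removing the copies.* Define $\vartheta$ by $\cos\vartheta=\cos^L\theta$, and put $\tau=\tan(\vartheta/2)$. Since the overlaps agree, an isometry $J_\theta$ maps the encoding of a bit at angle $\vartheta$ to $L$ copies of its encoding at angle $\theta$. A cycle then equals

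$$
J_\theta^{\otimes N}\Bigl(\prod_a\Pi'_a\Bigr)(J_\theta^\dagger)^{\otimes N}.
$$

Here $\Pi'_a$ is the projector of the chain, with the $x$-qubits at angle $\vartheta$ and the $z$-qubits at angle $\theta$.

The isometry sends $|+\rangle$ and $|-\rangle$ to the normalized even-weight and odd-weight parts of $g$ on $L$ qubits. Hence $J_{\theta'}^\dagger J_\theta$ is diagonal with entries in $[0,1]$. Likewise, $J_\theta^\dagger|+\rangle^{\otimes L}$ is $|+\rangle$ times a number in $[0,1]$. All $\Pi'_a$ are nonnegative, so dropping these factors can only increase the amplitude.

It remains to bound the amplitude $\mathcal A$ of the steps $\Pi'_a$. Index the basis by $(S,D)$, where $S$ refers to the $x$-qubits and $D=(D_a)_{a\in A}$ to the $z$-qubits. Eq. (3) applies with $g(S,D)=\tau^{|S|}t^{|D|}$.

Let $\Lambda$ be the linear map that fixes $S$ and sends $z_{a,i}$ to $e_{v_1}+\dots+e_{v_i}$. It sends each constraint of the chain of $a$ to $0$ or $a$. Thus the level $\ell(\Lambda(S,D))$ changes by at most one per step, and the proof of Lemma 4 applies unchanged. We also have $|S|\ge|\Lambda(S,D)|-k|D|$.

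Let $j$ be the number of steps with $\tau\le\tau_*:=2^{-1/4}$. These form the initial cycles. Eq. (4) implies

$$
\mathcal A\le\|u_j\mathbf 1_{\ell\circ\Lambda<r}\|+\sum_{i\le j}\|\zeta_i\| . \tag{11}
$$

*Small angles.* Since $\cos\theta=(1-t^2)/(1+t^2)\le e^{-2t^2}$, we have

$$
\cos\vartheta\le e^{-2Lt^2}. \tag{12}
$$

If $\tau\le\tau_*$, then $\cos\vartheta>e^{-2}$ and hence $t^2\le1/L$. For $i\le j$ and large $L$, the bound $\zeta_i\le g_i$ gives

$$
\|\zeta_i\|^2\le B\sum_D\tau_*^{2(N/4-k|D|)}L^{-|D|}\le B\,2^{-N/8}\Bigl(1+\frac{2^{k/2}}L\Bigr)^{4kN}\le2^{-N/20}. \tag{13}
$$

*Large angles.* Let $\omega_\theta(D_a)$ be the unit vector proportional to $t^{|D_a|}$. It is a product state on fewer than $k$ qubits, so

$$
\|\omega_{\theta'}-\omega_\theta\|\le k|\theta'-\theta|,\qquad\sum_{D_a\ne0}\omega_\theta(D_a)^2\le kt^2 .
$$

Put $\kappa=2^{k+1}k^{5/2}L^{-1/2}$. We claim that, after passing backward through a cycle at angle $\theta$ with $\tau>\tau_*$,

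$$
u(S,D)\le e^{4N\kappa(\pi/2-\theta)}\,2^{-N/2}\,\tau^{|S|-N}\prod_a\omega_\theta(D_a). \tag{14}
$$

This is an equality at $\theta=\pi/2$. Suppose it holds at $\theta'\ge\theta$. We may first replace $\tau'$ by $\tau$, since the exponent $|S|-N$ is nonpositive. By Eq. (3), applying $\Pi'_a$ to the envelope then replaces its factor $\omega_{\theta'}(D_a)$ by $\lambda\,\omega_\theta(D_a)$, where on each coset

$$
\lambda=\frac{\sum_{D_a}\omega_\theta\,\omega_{\theta'}\,W}{\sum_{D_a}\omega_\theta^2\,W}.
$$

Here $W(D_a)$ is the sum of $\tau^{2|S|}$ over the two elements of the coset with the given $D_a$. Rescale it so that $W(0)=1$. Within a coset, $|S|$ varies by at most $k$. Hence $W\ge\tau^{2k}\ge2^{-k/2}$ and

$$
|W-1|\le\tau^{-2k}-1\le2^{k/2}k(1-\tau^2)\le2^{k/2+1}k\cos\vartheta .
$$

Using $\langle\omega_\theta,\omega_{\theta'}\rangle\le1$ and the Cauchy–Schwarz inequality, we obtain

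$$
\lambda-1\le2^{k/2}\sum_{D_a\ne0}\omega_\theta\,|\omega_{\theta'}-\omega_\theta|\,|W-1|\le2^{k+1}k^{5/2}\,t\cos\vartheta\,(\theta'-\theta).
$$

By Eq. (12), $t\cos\vartheta\le L^{-1/2}$, so $\lambda\le e^{\kappa(\theta'-\theta)}$. A cycle has at most $4N$ such steps, which proves Eq. (14).

For large $L$, the exponential prefactor in Eq. (14) is at most $2^{N/10}$. For each $D$, at most $B$ vectors $S$ give a level below $r$. Consequently,

$$
\|u_j\mathbf 1_{\ell\circ\Lambda<r}\|^2\le2^{N/5}\,2^{-N}\,\tau_*^{-2N}B\le2^{-N/4}.
$$

Together with Eqs. (11) and (13) and the approximation error, this gives $\sqrt p\le3T2^{-N/40}$. Thus $\mathcal T_2=2^{\Omega(n)}$. Finally, $\mathcal T_1\ge\max\{T,1/p\}\ge\mathcal T_2^{2/3}$. ∎

### B. Random $k$-SAT at a fixed angle

We now turn to the state preparation routine of Ref. [2]. Call a sequence of clause checks at a fixed angle *successful* if its normalized output has squared overlap at least $1/2$ with the ground space. The tolerances of both readout routines in Ref. [2] imply this. The checks may come in any order, and $\mathcal T_1,\mathcal T_2$ are defined by Eq. (2). Grouping commuting checks into layers saves at most a factor $m$.

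A random formula has $m$ clauses, each consisting of $k$ independent uniform literals. Repeated literals are merged, and a tautology has $P_j=0$. For $m=O_k(n)$, the model with distinct variables in each clause is obtained by conditioning on an event of probability $\Omega_k(1)$, so our conclusions hold there too. We write $Z$ for the number of solutions.

**Lemma 10 (Overlap with the ground space).** *For every formula, the ground-space projector satisfies $\|\mathcal P_{\rm GS}\psi_0\|^2\le Z\cos^{2n}(\theta/2)$.*

*Proof.* Let $\Xi_x$ be the encoding of $x$ at the angle whose cosine is $\sqrt{\cos\theta}$. For real $\alpha$ supported on the solutions, put $X=\sum_x\alpha_x\Xi_x\Xi_x^{\mathsf T}$. This matrix has rank at most $Z$, trace $\sum_x\alpha_x$, and Hilbert–Schmidt norm $\|\sum_x\alpha_x\Theta_x\|$. The claim follows from $|\operatorname{tr}X|\le\sqrt Z\,\|X\|_{\rm HS}$ and $\langle\psi_0,\Theta_x\rangle=\cos^n(\theta/2)$. ∎

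Rotation thus raises the overlap by at most a factor $(1+\cos\theta)^n$ over random guessing. The next lemma produces a slow mode that costs almost the same factor.

**Lemma 11 (Slow mode).** *Let $k$ be large and $1\le m\le2^kn$. There is a number $K=2^{O(n\log^2k/k)}$ such that, with probability $1-o(1)$, for every $\theta$ some real vector $v$ satisfies*

$$
\langle v,\psi_0\rangle\ge\tfrac12,\qquad\|v\|^2\le K,\qquad\max_j\|P_jv\|^2\le K(1+\cos\theta)^{-n}.
$$

*Proof.* Let $\sigma_{j,i}(x)$ be $1$ if literal $i$ of clause $j$ is false at $x$, and $-1$ otherwise. Put $D_k=\sum_{i\ge3}\binom ki\ge2^{k-1}$ and $r=\lceil n\ln k/k\rceil$. Define

$$
\xi_j=-\frac1{D_k}\sum_{\substack{I\subseteq[k]\\|I|\ge3}}\prod_{i\in I}\sigma_{j,i},\qquad f=\sum_{\substack{J\subseteq[m]\\|J|\le r}}\prod_{j\in J}\xi_j .
$$

Let $Q_j$ be the indicator that clause $j$ is violated. Where $Q_j=1$ we have $\xi_j=-1$, so terms cancel in pairs and

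$$
Q_jf=Q_j\sum_{|J|=r,\;j\notin J}\;\prod_{l\in J}\xi_l . \tag{15}
$$

For a real function $h$ on assignments, let

$$
v_h=2^{-n}\cos^{-n}(\theta/2)\sum_xh(x)\Theta_x=\sum_St^{|S|}\hat h(S)|S\rangle .
$$

Then $\|v_h\|^2$ is the average of $h(x)h(y)$, where $x$ is uniform and $y$ is obtained by flipping each bit with probability $(1-t^2)/2$. It is nondecreasing in $t$. We take $v=v_f$.

The $\xi_j$ are independent and have mean zero. If $x,y$ are at distance $d$ and $q=1-2d/n$, then

$$
\Gamma(q):=\mathbb E[\xi_j(x)\xi_j(y)]=D_k^{-2}\sum_{i\ge3}\binom kiq^i .
$$

The sum has absolute value at most $(1+q)^k+k^2$. For $|q|\le1/2$, it is also at most $(2|q|)^3(3/2)^k$. For large $k$, we obtain

$$
m|\Gamma(q)|\le8n\max\{e^{-kd/n},k^22^{-k}\}\le 8n,\qquad m|\Gamma(q)|\le\tfrac12n|q|^3\ \text{ if }|q|\le\tfrac12 . \tag{16}
$$

Set $G=\sum_{i\le r}(8n)^i/i!\le(8en/r)^r=2^{O(n\log^2k/k)}$.

*Norm.* At $t=1$, we have $\mathbb E\|v\|^2=\sum_{i\le r}\binom mi\Gamma(1)^i\le G$. By Markov's inequality and monotonicity, with probability $1-o(1)$ we have $\|v\|^2\le nG$ at all angles.

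*Overlap.* The number $\langle v,\psi_0\rangle=\hat f(0)$ does not depend on $\theta$ and has mean one. Its variance is the average of $\sum_{i=1}^r\binom mi\Gamma(q)^i$ over independent uniform $x,y$. Hoeffding's inequality gives $\Pr[\sqrt n|q|>s]\le2e^{-s^2/2}$. The range $|q|>1/2$ therefore contributes at most $2e^{-n/8}G=o(1)$. By Eq. (16), the remaining range contributes at most

$$
\mathbb E\bigl[\tfrac12n|q|^3e^{nq^2/4}\bigr]=O(n^{-1/2}).
$$

Chebyshev's inequality gives the required overlap.

*Violation.* Since $P_j$ annihilates the encodings that satisfy clause $j$, we have $\|P_jv\|\le\|v_{Q_jf}\|$. The sum in Eq. (15) is independent of clause $j$. With $d\sim\operatorname{Bin}(n,(1-t^2)/2)$, Eq. (16) gives, for large $k$,

$$
\mathbb E\|v_{Q_jf}\|^2\le\binom mr\mathbb E|\Gamma|^r\le G\bigl(\mathbb E\,k^{-d}+2^{-n}\bigr)\le2Ge^{n/k}\Bigl(\frac{1+t^2}2\Bigr)^n .
$$

Apply Markov's inequality with a factor $mn^2$, for every $j$ and every $t^2\in\{1/n,2/n,\dots,1\}$. Rounding an arbitrary $t^2$ up to this grid costs at most a factor $e$. Since $(1+t^2)/2=1/(1+\cos\theta)$, the lemma holds with $K=2emn^2e^{n/k}G$. ∎

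**Theorem 12 (Average-case state preparation cost).** *There is a constant $C$ such that the following holds for all large $k$, with $\epsilon_k=C\log^2k/k$. Consider a random formula with $1\le m\le2^kn$ clauses. With probability $1-o(1)$ as $n\to\infty$, every successful sequence of checks at any fixed angle with $Z\cos^{2n}(\theta/2)\le2^{-\epsilon_kn}$ satisfies*

$$
\mathcal T_2^2\ge\mathcal T_1\ge\frac{2^{(1-\epsilon_k)n}}Z .
$$

*In particular, let $m=\lfloor(2^k\ln2-k)n\rfloor$. Then with probability $1-o(1)$ the formula is satisfiable, and $\mathcal T_1\ge2^{(1-2\epsilon_k)n}$ for every successful sequence at every $\theta\ge3\sqrt{\epsilon_k}$.*

*Proof.* Take $v$ and $K$ from Lemma 11, and choose $C$ so that $2^{\epsilon_kn}\ge512K^2$. Let $j_1,j_2,\dots$ be the clauses checked. The failure probabilities $\|P_{j_l}\psi_{l-1}\|^2$ sum to at most one. By the Cauchy–Schwarz inequality,

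$$
\langle v,\psi_i\rangle\ge\frac12-\sum_{l\le i}\|P_{j_l}v\|\,\|P_{j_l}\psi_{l-1}\|\ge\frac12-\sqrt{\frac{iK}{(1+\cos\theta)^n}} .
$$

Hence $\|\psi_i\|^2\ge1/(16K)$ for all $i\le T_0:=(1+\cos\theta)^n/(16K)$.

Clause checks preserve the ground-space component of the unnormalized state. For a successful sequence, Lemma 10 therefore gives

$$
p\le2Z\cos^{2n}(\theta/2)=2Z\,2^{-n}(1+\cos\theta)^n .
$$

By assumption this is less than $1/(16K)$, so $T>T_0$. Consequently,

$$
\mathcal T_1\ge\frac{T_0}{16Kp}\ge\frac{2^n}{512K^2Z}.
$$

Also $\mathcal T_2^2\ge T/p\ge\mathcal T_1$.

For the last claim, random $k$-SAT is satisfiable with probability $1-o(1)$ at densities below $2^k\ln2-(k+1)(\ln2)/2-1-o_k(1)$ [15]. At our density, $\mathbb EZ=O(e^{k2^{-k}n})$, so $Z\le2^{\epsilon_kn}$ with probability $1-o(1)$. Finally, $\cos^{2n}(\theta/2)\le e^{-n\theta^2/4}\le2^{-2\epsilon_kn}$ for $\theta\ge3\sqrt{\epsilon_k}$. ∎

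## V. Open questions, comments, and future work

### A. Fixed versus evolving angles

The constant angle $\pi/2$ achieves runtimes $2^n$ and $2^{n/2}$, up to polynomial factors [2]. By Theorem 7, the schedules considered there have the same worst-case exponents as $k\to\infty$. This is an asymptotic, worst-case form of the conjecture in Ref. [2]. It does not compare the two solvers up to polynomial factors or on individual instances.

**Open problem (Optimal savings).** *Determine whether the worst-case savings of the amplified evolving-angle solver on uniquely satisfiable $k$-SAT are of order $1/k$, of order $\log k/k$, or in between.*

### B. Towards more general dynamics

Our envelopes need nondecreasing angles and nonnegative steps. They do not cover oscillating schedules, local resampling, or protocols that continue after a failed check, including the accelerated protocol of Ref. [9]. The clause-by-clause bounds in Theorems 7 and 9 also do not cover a solver that first deletes repeated clauses or reorders them into layers.

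### C. Towards random 3-SAT

Theorem 12 requires large $k$ and a fixed angle, and the constant in Theorem 9 is small. Our results therefore neither confirm nor refute the scaling $1.19^n$ observed for random 3-SAT with an evolving angle.

## VI. Conclusions

We have proved unconditional runtime lower bounds for the measurement-driven SAT solver. On expanding parity formulas, and under the stated conditions on the clause list and the initial angle, no nondecreasing schedule improves on the exponent of unstructured search as $k$ grows. Under the same conditions, exponential time is already needed for 3-SAT. On random $k$-SAT near the threshold, for large $k$ and fixed angles that are not too small, slow convergence cancels almost all of the gain in overlap. A substantially better worst-case exponent at large $k$ would have to come from a change of dynamics, such as those in Section V B, since tuning the schedule cannot provide it.
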